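\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{hyperref}
\newcommand{\bigO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\xc}{x^{\rm c}}
\newcommand{\xp}{\tilde x}
\newcommand{\loss}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\paragrapha}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{Greedy Dynamic Compensation Is Quasi-Optimal: Improving the Convergence Theorem of DC-Solver via a Scalar Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Greedy Dynamic Compensation Is Quasi-Optimal}
\institute{}
\maketitle

\begin{abstract}
DC-Solver tunes a multistep diffusion sampler with one scalar ratio per step, searched greedily on a few datapoints. Its convergence theorem says that the search keeps the order of the base sampler, in expectation over the distribution used for searching. In this paper, we prove that the greedy search is \emph{quasi-optimal}: its trajectory error is within a constant factor of the best error attainable by any ratio sequence. This holds for small step sizes, non-degenerate datapoints, and base samplers of order at least three that satisfy a root condition. The guarantee transfers to each unseen noise, prompt and guidance scale, and it tolerates inexact minimization and an inexact teacher. For the exact denoiser of any bounded data distribution other than a point mass, two datapoints suffice. We also determine the optimal error up to a constant factor and a higher-order term. The root condition holds for UniPC-$p$ with $p\le8$, and it cannot be dropped. For the nine-step Adams--Moulton corrector, the search can lower the order of the trajectory error from ten to at most three, so the earlier guarantee fails in its stated generality. A look-ahead objective restores the order for every $p$ without changing the sampling algorithm.
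\end{abstract}

\section{Introduction}

Diffusion probabilistic models~\cite{ddpm,song} generate a sample by integrating a differential equation, and each step of the integration costs a network evaluation. Multistep samplers~\cite{deis,dpmpp} reduce this cost by keeping earlier network outputs in a buffer. UniPC~\cite{unipc} adds a corrector that raises the order from $p$ to $p+1$ with no further evaluation.

DC-Solver, due to Zhao, Wang, Zhou and Lu~\cite{dc}, tunes such a sampler by \emph{dynamic compensation} (DC). The newest buffer entry is replaced by an interpolated value at a shifted time, and a ratio $\rho_i$ sets the shift. The ratios are searched one at a time, each to bring the next state close to a teacher trajectory. The main theorem of~\cite{dc} states that a sampler of order $p+1$ still has order $p+1$ after this search. It compares the searched ratios with a single competitor, $\rho\equiv1$, which means no compensation. It also measures the error under the distribution used in the search, although in practice the ratios are fitted on ten datapoints and used on all others.

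In this paper, we compare the greedy search with \emph{all} ratio sequences, on \emph{every} input. Let $E_z(\rho)$ be the largest error along the trajectory of an input $z$, and let $J(\rho)$ be the largest root-mean-square error on the datapoints. Theorem~\ref{thm:main} shows that the searched sequence $\rho^*$ satisfies
\[
E_z(\rho^*)\le E_z(\rho)+C\Lambda(z)J(\rho)\qquad\text{for all $\rho$ and all $z$},
\]
where $\Lambda(z)$ measures the regularity of the input. The choice $\rho\equiv1$ gives order preservation for each input. Other choices show that optimizing all ratios jointly can beat the greedy search by at most a constant factor. For exact denoisers, a greedy search on two datapoints competes in this sense with joint optimization over the whole noise distribution (Corollary~\ref{cor:two}). Theorem~\ref{thm:sharp} identifies the optimal error, and hence when DC can raise the order.

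We also examine the hypotheses. The search needs a root condition on the weights of the sampler, and without it even order preservation can fail (Theorem~\ref{thm:fail}). A small change to the search objective removes this condition. Finally, Theorem~\ref{thm:descent} proves order preservation on the search distribution without any non-degeneracy assumption.

\section{Related Work}

\noindent\textbf{Fast diffusion samplers.} DDIM~\cite{ddim}, DEIS~\cite{deis}, DPM-Solver++~\cite{dpmpp} and UniPC~\cite{unipc} use weights derived analytically, and DPM-Solver-v3~\cite{v3} fits the parameterization of the ODE. Jiao et al.~\cite{jiao} give upper and lower bounds on the orders of low-order samplers. These analyses do not involve feedback from the sampling error into the coefficients.

\paragrapha{Learned solvers.} S4S~\cite{s4s} and DyWeight~\cite{dyweight} learn solver weights from the endpoints of a teacher. Kim et al.~\cite{span} observe that the part of an exact update outside the span of the buffer bounds the one-step error of such solvers from below. Theorem~\ref{thm:sharp} is a global, two-sided statement of this kind for DC. LEAP~\cite{leap} fits extrapolation weights on a few trajectories, and motivates their reuse by proving that trajectories of high-dimensional Gaussian mixtures nearly coincide after rotation. Our transfer bound needs no similarity between trajectories. To our knowledge, \cite{dc} is the only earlier global analysis of the DC search.

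\paragrapha{Stability of step-by-step fitting.} It is classical that one-step-ahead control is stable only for minimum-phase systems~\cite{astrom}. Keller and Du~\cite{kd} found the corresponding root condition for recovering a vector field with a multistep method. Our root condition has the same origin, although its polynomial omits the implicit weight of the corrector. Our look-ahead objective adapts the reduction of systems with delayed controls~\cite{artstein}. The energy estimate for Theorem~\ref{thm:descent} follows the idea behind the circle criterion and $G$-stability~\cite{dahlquist}. We use the term quasi-optimal in the sense of C\'ea's lemma~\cite{cea}.

\section{Method}

\subsection{Preliminaries: Sampling with Dynamic Compensation}

We orient time so that sampling runs over $0=t_0<\dots<t_M=T$, and put $h=T/M$ and $h_i=t_i-t_{i-1}$. An \emph{input} $z$ consists of an initial noise and a prediction model $\beta(x,t)$, with any prompt and guidance scale included in $\beta$. Let $x(t)$ be its exact trajectory under the diffusion ODE, and write
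\[
f(t)=\beta(x(t),t),\qquad g(t)=f'(t),\qquad g_i=g(t_i).
\]

Fix a buffer depth $r\ge0$, an interpolation order $K\ge1$, and a number $i_0\ge\max(K,r)$ of uncompensated warm-up steps. With $b_i=\beta(\xp_i,t_i)$, the samplers considered in~\cite{dc} take the following form for $i\ge i_0$:
\begin{align}
\xp_{i+1}&=A_i\xc_i+\sum_{m=0}^rB_{i,m}(b_{i-m}+\delta_{i-m}),\label{eq:pred}\\
\xc_{i+1}&=A^{\rm c}_i\xc_i+D_i^+b_{i+1}+\sum_{m=0}^rD_{i,m}(b_{i-m}+\delta_{i-m}).\label{eq:corr}
\end{align}
The coefficients are scalars that do not depend on the input. A predictor-only sampler has $A^{\rm c}=A$, $D=B$ and $D^+=0$.

The vector $\delta_i$ is the change that DC makes to the buffer. Put $s_i=\rho_i-1$. Let $\ell_{i,k}(s)$ be the Lagrange basis polynomial of the node $t_{i-k}$ among $t_i,\dots,t_{i-K}$, evaluated at $t_i+sh_i$. Then $\delta_i=0$ for $i<i_0$, and
\begin{equation}\label{eq:dc}
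\delta_i=\sum_{k=1}^K\ell_{i,k}(s_i)\,(b_{i-k}+\chi\delta_{i-k}-b_i),\qquad i\ge i_0.
\end{equation}
Here $\chi=1$ if the interpolation reads the overwritten buffer, as in the algorithms of~\cite{dc}, and $\chi=0$ if it reads the raw outputs, as in their displayed formula. All our results cover both cases. The sequence $\rho=\one$ gives the \emph{base sampler}.

We say that a sampler is of \emph{Adams type} with \emph{weight polynomial} $d(\zeta)=\sum_{m=0}^rd_m\zeta^m$ if
\[
D_{i,m}=\omega_i(d_m+\bigO(h)),\qquad|\omega_i|\asymp h,\qquad\omega_{i+1}=\omega_i(1+\bigO(h)).
\]
This holds on smoothly spaced grids whenever the weights are integrals of Lagrange polynomials against a smooth nonvanishing function. For UniPC-$p$, the $d_m$ are the weights of the $p$-step Adams--Moulton rule~\cite{hnw} with the implicit weight removed. For the corresponding predictor-only samplers, they are the Adams--Bashforth weights.

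\subsection{Stable Searching via Look-Ahead}

Let $\nu$ be the distribution of the datapoints. It may be an empirical distribution, even on a single input, or a population. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu)$. With the earlier ratios fixed, the loss at step $n$ is
\[
\loss_n(\rho_n)=\|y_{n+1}-x(t_{n+1})\|.
\]
The \emph{original objective} of~\cite{dc} takes $y_n=\xc_n$. It ignores the fact that a compensation stays in the buffer and acts again on later steps. Our \emph{look-ahead objective} adds this pending effect:
\[
y_n=\xc_n+\sum_{j<n}\ \sum_{m=n-j}^{r}D_{j+m,m}\,\delta_j,
\]
where $D_{i,m}=D_{M-1,m}$ for $i\ge M$. It needs no extra network evaluation and affects only the search. For either objective,
\begin{equation}\label{eq:y}
y_{n+1}-y_n=(A^{\rm c}_n-1)\xc_n+D^+_nb_{n+1}+\sum_mD_{n,m}b_{n-m}+\sum_mG_{n,m}\delta_{n-m}.
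\end{equation}
The original objective has $G=D$. The look-ahead objective has $G_{n,0}=W_n:=\sum_mD_{n+m,m}$ and $G_{n,m}=0$ for $m\ge1$.

Fix an interval $I=[1-R,1+R]$ with any $R>0$. For $\kappa\ge1$ and $\eta\ge0$, a \emph{$(\kappa,\eta)$-search} successively returns ratios $\rho^*_n\in I$ such that
\begin{equation}\label{eq:search}
\loss_n(\rho_n^*)\le\kappa\min_{\rho_n\in I}\loss_n(\rho_n)+\eta.
\end{equation}
Exact minimization is the case $(1,0)$. By the triangle inequality, replacing $x(t_{n+1})$ by a teacher within distance $\eta_0$ adds at most $(1+\kappa)\eta_0$ to $\eta$. We measure a ratio sequence by
\[
E_z(\rho)=\max_{i_0\le n\le M}|\xc_n-x(t_n)|,\qquad J(\rho)=\max_{i_0\le n\le M}\|y_n-x(t_n)\|.
\]
Under both objectives, $J(\one)$ is the error of the base sampler on the datapoints.

\subsection{Generalization to Unseen Inputs}

Our main tool comes from applying DC to the timesteps themselves, that is, from replacing $b_i$ by $t_i$ in~\eqref{eq:dc}. Put $a_i=0$ for $i<i_0$, and define
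\begin{equation}\label{eq:clock}
a_i=s_ih_i+\chi\sum_{k=1}^K\ell_{i,k}(s_i)a_{i-k},\qquad U_n=\sum_{i=i_0}^{n-1}\sum_{m=0}^rG_{i,m}a_{i-m}.
\end{equation}
We call $U$ the \emph{clock} of the ratio sequence. It is a scalar sequence that does not depend on the input. Lemma~\ref{lem:rank} shows that a change of ratios moves $y_n$ by $\Delta U_n\,g_n$, up to a remainder that Gronwall's inequality controls. Hence the datapoints determine the clock as long as $g$ does not vanish on all of them, and the clock determines the effect on every other input.

\subsection{Discussion}

The proof in~\cite{dc} is an induction which asserts an error $\bigO(h^{p+1})$ at every step. Each inductive step may multiply the hidden constant by a fixed factor, and there are about $M$ such steps. The argument therefore gives no constant independent of $M$. Theorem~\ref{thm:fail} shows that this growth can really occur. We do not use any convergence statement from~\cite{dc}.

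\section{Results}

\subsection{Assumptions}

\noindent\textbf{Assumption 1.} Every model $\beta$ is $L$-Lipschitz in $x$. For some constant $c_1$, we have $h/c_1\le h_i\le c_1h$ and $|A_i|\le c_1$, and each of $|A_i^{\rm c}-1|$, $|B_{i,m}|$, $|D_{i,m}|$, $|D_i^+|$ is at most $c_1h$.

\paragrapha{Assumption 2.} Each input has a finite constant $\Lambda=\Lambda(z)$ such that $|g|\le\Lambda$, $g$ is $\Lambda$-Lipschitz, and the states $\xp_i,\xc_i$ of the base sampler lie within $\Lambda h^2$ of $x(t_i)$. The datapoints satisfy $\|\Lambda\|\le\Lambda_0$ and are \emph{non-degenerate}: $\|g(t)\|\ge\gamma>0$ for all $t$.

\paragrapha{Assumption 3.} For some constant $c_2$, every scalar sequence $(v_i)$ that vanishes for $i<i_0$ satisfies
\[
h|v_n|\le c_2\max_{i_0\le i\le n}\Big|\sum_mG_{i,m}v_{i-m}\Big|,\qquad i_0\le n<M.
\]

Assumption 1 holds for the usual exponential integrators with a Lipschitz model. Corollary~\ref{cor:two} verifies Assumption 2 for exact denoisers. Assumption 3 can be checked as follows.

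\begin{proposition}\label{prop:root}
Consider a sampler of Adams type and a small $h$.
\begin{enumerate}
\item[(a)] With the original objective, Assumption 3 holds under the \emph{root condition} that $d$ has no zero in $|\zeta|\le1$. UniPC-$p$ satisfies this condition for $p\le8$. For $p=9$, the polynomial $d$ has a zero in $|\zeta|<1$.
\item[(b)] With the look-ahead objective, Assumption 3 holds if $d(1)\ne0$. This covers UniPC-$p$ and the Adams--Bashforth samplers for every $p$.
\end{enumerate}
\end{proposition}

\subsection{Main Results}

\noindent\textbf{Quasi-optimality.} Our main theorem applies to both objectives.

\begin{theorem}\label{thm:main}
Under Assumptions 1--3 there are $c,C,h_0>0$, depending only on $K,r,R,\kappa,T,L,c_1,c_2,\gamma,\Lambda_0$, with the following property. Suppose that $h\le h_0$ and $J(\one)+\eta\le ch^2$, and let $\rho^*$ come from a $(\kappa,\eta)$-search. Then, for every sequence $\rho$ with entries in $I$ and every input $z$,
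\begin{align}
J(\rho^*)&\le C\big(J(\rho)+\eta\big),\label{eq:main1}\\
E_z(\rho^*)&\le E_z(\rho)+C\Lambda(z)\big(J(\rho)+\eta\big).\label{eq:main2}
\end{align}
\end{theorem}

Suppose that the base sampler has order $q\ge3$ and that $\eta=\bigO(h^q)$. Then the smallness hypothesis holds for all small $h$, and the choice $\rho=\one$ gives $E_z(\rho^*)=\bigO(h^q)$ for every input. UniPC-$p$ has $q=p+1$ when its warm-up is sufficiently accurate~\cite{unipc}. The input $z$ need not lie in the support of $\nu$, and it may use another prompt, guidance scale or network. The constants involve neither the dimension nor the number of datapoints, except through the listed parameters. Note also that the factor $\kappa$ and the tolerance $\eta$ do not accumulate over the steps.

\paragrapha{Two datapoints suffice.} Let the data have bounded support and not be a point mass, and let $\beta$ be the exact data-prediction model. Let the schedule $\alpha_t,\sigma_t$ be smooth and positive on $[0,T]$, with $(\sigma_t/\alpha_t)'\ne0$. An input is now a Gaussian initial noise $z$, and we put $\mathcal R(\rho)=(\E_zE_z(\rho)^2)^{1/2}$.

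\begin{corollary}\label{cor:two}
In this setting, let the sampler satisfy Assumptions 1 and 3. Suppose that the base sampler has $|\xc_i-x(t_i)|\le\Gamma(z)h^q$ and $|\xp_i-x(t_i)|\le\Gamma(z)h^2$, where $q\ge3$ and $\Gamma$ is finite and square integrable. Run a $(\kappa,0)$-search on two independent noises.
\begin{enumerate}
\item[(a)] Almost surely, $E_z(\rho^*)=\bigO(h^q)$ holds for every noise $z$.
\item[(b)] With the original objective, for each $\epsilon>0$ there are $C_\epsilon,M_\epsilon$ such that for each $M\ge M_\epsilon$, with probability at least $1-\epsilon$,
\[
\mathcal R(\rho^*)\le C_\epsilon\min_{\rho\in I^{M-i_0}}\mathcal R(\rho).
\]
\end{enumerate}
\end{corollary}

\paragrapha{The optimal error.} We next identify the best value of $J$. Put $\bar x_j=x(t_j)$ for $j\le i_0$ and $\bar b_j=\beta(\bar x_j,t_j)$ for all $j$. For $j\ge i_0$, define
\begin{align*}
\bar x_{j+1}&=A_jx(t_j)+\sum_mB_{j,m}f(t_{j-m}),\\
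\tau_j&=A_j^{\rm c}x(t_j)+D_j^+\bar b_{j+1}+\sum_mD_{j,m}\bar b_{j-m}-x(t_{j+1}).
\end{align*}
Thus $\tau_j$ is the local error of the base sampler, including the misalignment caused by evaluating the model at predicted states. Let $\Pi_j$ be the orthogonal projection of $L^2(\nu)$ onto $g_j^\perp$, and set
\[
S=\max_{n\le M}\Big\|\sum_{j=i_0}^{n-1}\Pi_j\tau_j\Big\|.
\]

\begin{theorem}\label{thm:sharp}
Let Assumptions 1--3 hold with the original objective and an exact warm-up. Suppose that $\|\bar x_j-x(t_j)\|\le\Gamma h^q$ and $\|\tau_j\|\le\Gamma h^{q+1}$, where $q\ge3$. There are $c,C>0$ independent of $h$ such that, for small $h$ and $\eta\le ch^2$, every $(\kappa,\eta)$-search satisfies
\[
cS-Ch^{q+1}\le\min_{\rho\in I^{M-i_0}}J(\rho)\le J(\rho^*)\le C(S+h^{q+1}+\eta).
\]
\end{theorem}

So DC removes the component of the local error along $g$, and no choice of ratios removes the rest. With $\eta=0$, the search gains at least one order if and only if $S=\bigO(h^{q+1})$. This happens, for instance, when each $\tau_j$ is a multiple of $g_j$. In general, the order $q$ cannot be improved. Indeed, take $x'=(t,t^q)$ on a uniform grid and a rule with constant weights whose order is exactly $q$. Then $\tau_j=(0,c_qh^{q+1})$ with $c_q\ne0$. The second coordinate of $\Pi_j\tau_j$ is $c_qh^{q+1}/(1+q^2t_j^{2q-2})$, so $S\asymp h^q$.

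\subsection{Ablation of the Assumptions}

\noindent\textbf{Removing the root condition.} Consider the ODE $x'=\beta(x,t)$ in $\mathbb R^2$, on the uniform grid of $[0,1]$, with
\[
\beta(x,t)=(t+t^q,\ t^2).
\]
Use an exact warm-up and a corrector with $A^{\rm c}_i=1$, $D_i^+=hd_+$ and $D_{i,m}=hd_m$, where $d_0\ne0$. Suppose that its quadrature rule is exact for polynomials of degree less than $q$, but not for degree $q$. The base sampler then has error $\bigO(h^q)$.

\begin{theorem}\label{thm:fail}
In this setting, let $q\ge4$ and $K=2$, and suppose that $d$ has a zero in $|\zeta|<1$. Let each $\rho_n^*$ minimize the original objective exactly, either over $\mathbb R$ or over $I$. For every $\epsilon\in(0,1)$ there is $c>0$ such that $E_z(\rho^*)\ge ch^{3+\epsilon}$ for all small $h$ and every initial noise.
\end{theorem}

By Proposition~\ref{prop:root}, this applies to the nine-step Adams--Moulton corrector, which has $q=10$. The error does not depend on the noise, so searching on the whole population does not help. The example satisfies the assumptions of~\cite{dc} and contradicts the bound asserted there at every step. With the look-ahead objective, Theorem~\ref{thm:main} gives order ten on the same example.

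\paragrapha{Removing non-degeneracy.} On the search distribution, order preservation needs neither Assumption 2 nor bounded ratios, and it holds for all orders. For a weight polynomial $d$, put
\[
\bar d_m=-\sum_{l>m}d_l,\qquad F(\vartheta)=\bar d_0+2\sum_{m\ge1}\bar d_m\cos m\vartheta.
\]

\begin{theorem}\label{thm:descent}
Let Assumption 1 hold. Suppose that, for some $q\ge1$, the errors $e^0_j=\xc_j-x(t_j)$ of the base sampler satisfy
\begin{equation}\label{eq:tv}
\|e^0_{i_0}\|+\sum_{j=i_0}^{M-1}\|e^0_{j+1}-e^0_j\|\le\Gamma h^q.
\end{equation}
Let $\rho^*_n$ be any real numbers with $\loss_n(\rho_n^*)\le\loss_n(1)$ at every step. Then $\max_{n\ge i_0}\|\xc_n-x(t_n)\|=\bigO(h^q)$ in each of the following cases:
\begin{enumerate}
\item[(a)] the look-ahead objective is used and Assumption 3 holds;
\item[(b)] the original objective is used, the sampler is of Adams type with $d(1)>0$, and either $r=0$ or $\min F>0$.
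\end{enumerate}
Case (b) includes UniPC-$p$ for $p\le5$ and the Adams--Bashforth samplers with at most three steps.
\end{theorem}

Condition~\eqref{eq:tv} is the bound that the usual convergence proof obtains by summing local errors. Thus the conclusion of~\cite{dc} does hold for the UniPC samplers on which DC-Solver is built, and with look-ahead it holds for every $p$.

\subsection{Limitations}

Our results concern small step sizes, and their constants come from Gronwall's inequality. They do not quantify the gains observed with five to ten steps, and we report no experiments. Optimality and the lower bounds refer to the largest error along the trajectory, and not to the endpoint alone. With look-ahead, the comparison in Theorem~\ref{thm:main} is through the look-ahead value of $J$. Base samplers of order one or two are in general covered only by Theorem~\ref{thm:descent}. We do not settle the borderline case in which the zeros of $d$ closest to the origin lie on the unit circle.

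\section{Conclusions}

We have shown that the greedy search of DC-Solver is within a constant factor of the best ratio sequence, and that its accuracy transfers from a few datapoints to every input. Both facts follow from describing a ratio sequence by its scalar clock. We have also identified the error that compensation cannot remove, and found a stability condition that the search needs. The look-ahead objective meets this condition for UniPC of every order.

\appendix
\section{Convergence of the Searched Sampler}

Throughout, $h$ is sufficiently small, and $C$ denotes constants that do not depend on $h$, the step, the input or the ratios. We use Gronwall's inequality in the following form. If $0\le X_j\le u_j+Ch\sum_{l\le j}X_l$ for all $j\le n\le M$, with $u_j$ nondecreasing and $Ch\le\frac12$, then $X_n\le2e^{2CT}u_n$.

In this section Assumptions 1--3 hold and all ratios lie in $I$. We identify $\rho$ with $s=\rho-1$. Given two sequences $s$ and $s'$, the symbol $\Delta$ denotes a quantity for $s$ minus the same quantity for $s'$, and
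\[
u_j=\max_{l\le j}|\Delta U_l|.
\]
The two runs have the same states up to index $i_0$. A sequence is \emph{tame at step $n$} if $|U_j|\le\theta h^2$ for all $j\le n$, where $\theta$ is fixed in the next lemma. This property does not restrict $s_n$. Every sequence is tame at step $i_0$, and $s=0$ is tame at every step.

\subsection{Local Convergence}

\begin{lemma}\label{lem:clock}
There is a constant $\theta\in(0,1]$ such that the following holds whenever $s$ and $s'$ are tame at step $n<M$.
\begin{enumerate}
\item[(a)] For $j\le n$, we have $h|s_j|\le C|a_j|$. For $j<n$, we have $|a_j|\le C\theta h$ and $\sum_{k\ge1}|\ell_{j,k}(s_j)|\le\frac12$.
\item[(b)] For $j\le n$, we have $h|\Delta a_j|+h^2|\Delta s_j|\le Cu_{j+1}$.
\item[(c)] As $s_n$ ranges over $[-R,R]$, $U_{n+1}$ takes every value in $[-\theta h^2,\theta h^2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $\theta$. For $k\ge1$, we have $\ell_{j,k}(0)=0$ and $|\ell_{j,k}'|\le C$ on $[-R,R]$. Assumption 3, applied to $a$ and to $\Delta a$, gives
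\[
|a_j|\le2c_2\theta h\quad(j<n),\qquad h|\Delta a_j|\le2c_2u_{j+1}\quad(j\le n).
\]
For $j\le n$, view $a_j$ as a function $a_j(\cdot)$ of $s_j$, with the earlier entries of $s$ fixed. By~\eqref{eq:clock}, it vanishes at $0$ and has derivative $h_j+\bigO(\theta h)$. For small $\theta$, this derivative is at least $h/(2c_1)$. Hence $h|s_j|\le C|a_j|$. For $j<n$ this gives $|s_j|\le C\theta$, and (a) follows for small $\theta$.

The same derivative bound proves (b), because
\[
\Delta a_j=a_j(s_j)-a_j(s_j')+\chi\sum_{k\ge1}\ell_{j,k}(s'_j)\Delta a_{j-k}.
\]

For (c), apply Assumption 3 to the sequence whose only nonzero entry is $v_n=1$. This gives $|G_{n,0}|\ge h/c_2$. So the range of $G_{n,0}a_n(\cdot)$ contains all numbers of modulus at most $Rh^2/(2c_1c_2)$. The quantity $U_{n+1}-G_{n,0}a_n$ does not depend on $s_n$ and is $\bigO(\theta h^2)$. A small enough $\theta$ therefore gives (c).\qed
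\end{proof}

\subsection{Global Convergence}

We first show that the clock controls the effect of the ratios on every input.

\begin{lemma}\label{lem:rank}
Let $s$ and $s'$ be tame at step $n<M$. For every input and all $j\le n+1$,
\begin{align}
|\Delta y_j-\Delta U_j\,g_j|&\le C\Lambda h\sum_{l\le j}u_l,\label{eq:rank}\\
|\Delta\xc_j|+|\Delta\xp_j|&\le C\Lambda u_j.\label{eq:transfer}
\end{align}
Moreover, $|\delta_j-a_jg_j|\le C\Lambda h|a_j|$ for $j\le n$.
\end{lemma}

\begin{proof}
We first argue under the additional hypothesis
\begin{equation}\label{eq:extra}
|b'_j-f(t_j)|\le C_0\Lambda h^2\qquad(j\le n),
\end{equation}
with constants that may depend on $C_0$.

\emph{Step 1: the compensation.} Put $w_j=\delta_j-a_jg_j$. Interpolation is exact on linear functions, so $\sum_{k\ge1}\ell_{j,k}(s_j)(t_{j-k}-t_j)=s_jh_j$. By~\eqref{eq:dc} and~\eqref{eq:clock}, $w_j=\sum_{k\ge1}\ell_{j,k}(s_j)V_{j,k}$, where
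\[
V_{j,k}=b_{j-k}-b_j-(t_{j-k}-t_j)g_j+\chi a_{j-k}(g_{j-k}-g_j)+\chi w_{j-k}.
\]
Taylor's formula, \eqref{eq:extra} and Lemma~\ref{lem:clock}(a) give $|V'_{j,k}|\le C\Lambda h^2+|w'_{j-k}|$ for $j\le n$. For $j<n$, the weights $\ell_{j,k}(s_j')$ have absolute sum at most $\frac12$. Taking maxima gives $|w'_j|\le C\Lambda h^2$ for $j<n$. Therefore
\begin{equation}\label{eq:w}
|V'_{j,k}|\le C\Lambda h^2,\qquad|w_j'|\le C\Lambda h^2|s'_j|\le C\Lambda h|a'_j|\qquad(j\le n).
\end{equation}

Let $X_j=\max_{l\le j}(|\Delta\xc_l|+|\Delta\xp_l|)$. We have
\begin{gather*}
\Delta w_j=\sum_{k\ge1}\big(\ell_{j,k}(s_j)-\ell_{j,k}(s'_j)\big)V'_{j,k}+\sum_{k\ge1}\ell_{j,k}(s_j)\Delta V_{j,k},\\
|\Delta V_{j,k}|\le2LX_j+C\Lambda h|\Delta a_{j-k}|+|\Delta w_{j-k}|.
\end{gather*}
By~\eqref{eq:w} and Lemma~\ref{lem:clock}(b),
\[
|\Delta w_j|\le C(X_j+\Lambda u_{j+1})+\sum_{k\ge1}|\ell_{j,k}(s_j)|\,|\Delta w_{j-k}|.
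\]
The last weights sum to at most $\frac12$ for $j<n$, and to at most $C$ at the single index $j=n$. Hence
\begin{equation}\label{eq:dd}
|\Delta\delta_j-\Delta a_j\,g_j|=|\Delta w_j|\le C(X_j+\Lambda u_{j+1})\qquad(j\le n).
\end{equation}

\emph{Step 2: the states.} Insert~\eqref{eq:dd} into the difference of the two copies of~\eqref{eq:y}. Since $|g_{j-m}-g_{j+1}|\le C\Lambda h$ and $h|\Delta a_{j-m}|\le Cu_{j+1}$, we obtain
\[
\Delta y_{j+1}-\Delta y_j=(\Delta U_{j+1}-\Delta U_j)g_{j+1}+\bigO\big(h(X_{j+1}+\Lambda u_{j+1})\big).
\]
Also $|\Delta U_j(g_{j+1}-g_j)|\le C\Lambda hu_j$. Summing gives
\begin{equation}\label{eq:sum}
|\Delta y_j-\Delta U_jg_j|\le Ch\sum_{l\le j}(X_l+\Lambda u_l)\qquad(j\le n+1).
\end{equation}
By~\eqref{eq:dd}, $h|\Delta\delta_l|\le C(\Lambda u_j+hX_j)$ for $l<j$. The definition of $y_j$ and~\eqref{eq:pred} now give
\[
|\Delta\xc_j-\Delta y_j|\le C(\Lambda u_j+hX_j),\qquad|\Delta\xp_j|\le C(|\Delta\xc_{j-1}|+\Lambda u_j+hX_j).
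\]
With~\eqref{eq:sum}, these imply $X_j\le C\Lambda u_j+Ch\sum_{l\le j}X_l$. Gronwall's inequality gives~\eqref{eq:transfer}, and then~\eqref{eq:sum} gives~\eqref{eq:rank}.

\emph{Step 3: removing~\eqref{eq:extra}.} By Assumption 2, the zero sequence satisfies~\eqref{eq:extra} with $C_0=L$. So~\eqref{eq:transfer} applies to any tame sequence paired with zero. It shows that the predicted states of that sequence lie within $C\Lambda h^2$ of $x(t_j)$ for $j\le n$. Thus every sequence that is tame at step $n$ satisfies~\eqref{eq:extra} with one fixed $C_0$. This proves~\eqref{eq:rank} and~\eqref{eq:transfer} in general, and~\eqref{eq:w} gives the last claim.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The constant $c$ is chosen after the constants of Steps 1 and 2. First let $\rho$ satisfy $J(\rho)\le ch^2$.

\emph{Step 1: an accurate sequence is tame.} Compare $\rho$ with $\one$, and suppose that $\rho$ is tame at step $n$. Taking $L^2(\nu)$ norms in~\eqref{eq:rank} and using $\|g_j\|\ge\gamma$, we get
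\[
\gamma u_j\le J(\rho)+J(\one)+Ch\sum_{l\le j}u_l\qquad(j\le n+1).
\]
Gronwall's inequality gives $u_{n+1}\le Cch^2$, which is at most $\theta h^2/2$ for small $c$. By induction, the clock $U^\rho$ of $\rho$ satisfies $|U^\rho_j|\le\theta h^2/2$ for all $j\le M$.

\emph{Step 2: the search follows this clock.} Now compare $\rho^*$ with $\rho$, and suppose that $\rho^*$ is tame at step $n$. Fix $j$ with $i_0\le j\le n$. By Lemma~\ref{lem:clock}(c), some trial ratio $\hat\rho_j\in I$, used after $\rho^*_{i_0},\dots,\rho^*_{j-1}$, makes the clock at index $j+1$ equal to $U^\rho_{j+1}$. Apply~\eqref{eq:rank} to this trial sequence and $\rho$. It gives
\[
\loss_j(\hat\rho_j)\le J(\rho)+Ch\sum_{l\le j+1}u_l.
\]
Applied to $\rho^*$ and $\rho$, the same estimate gives
\[
\gamma|\Delta U_{j+1}|\le\loss_j(\rho_j^*)+J(\rho)+Ch\sum_{l\le j+1}u_l.
\]
Combining the two by~\eqref{eq:search} and taking maxima, we obtain
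\[
\gamma u_{j+1}\le(1+\kappa)J(\rho)+\eta+Ch\sum_{l\le j+1}u_l\qquad(j\le n).
\]
Gronwall's inequality yields
\begin{equation}\label{eq:track}
u_{n+1}\le C(J(\rho)+\eta),
\end{equation}
with $C$ independent of $n$. For small $c$, the right side is at most $\theta h^2/2$. So $\rho^*$ is tame at step $n+1$. By induction, \eqref{eq:track} holds for all $n<M$.

\emph{Step 3: conclusion.} Insert~\eqref{eq:track} into~\eqref{eq:rank} and~\eqref{eq:transfer}. This proves~\eqref{eq:main1} and~\eqref{eq:main2} when $J(\rho)\le ch^2$, and in particular for $\rho=\one$. If instead $J(\rho)>ch^2$, then $J(\one)+\eta\le J(\rho)$ and $E_z(\one)\le\Lambda h^2\le\Lambda J(\rho)/c$. Both claims then follow from those for $\one$.\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:two}]
Use the variables $\varsigma=\sigma_t/\alpha_t$ and $Y=x/\alpha_t$. Let $X$ follow the data distribution and let $N$ be an independent standard Gaussian vector. With primes denoting derivatives in $\varsigma$, the ODE is
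\[
Y'=\frac{Y-\mathsf m(Y,\varsigma)}{\varsigma},\qquad\mathsf m(y,\varsigma)=\E[X\mid X+\varsigma N=y].
\]
Since $X$ is bounded, $\mathsf m$ is bounded and real analytic. On the sampling interval, its Jacobian $\operatorname{Cov}(X\mid y)/\varsigma^2$ is bounded, and its derivatives of each order grow at most polynomially in $y$. So trajectories are analytic in $(\varsigma,z)$ and grow at most linearly in $z$. We may therefore take $\Lambda(z)$ to be $\Gamma(z)$ plus a polynomial in $|z|$, which is square integrable. Since $f=Y-\varsigma Y'$, we have $f'=-\varsigma Y''$. Thus $g$ vanishes exactly where $Y''$ does.

We claim that, for each $\varsigma$, the analytic function $z\mapsto Y''(\varsigma)$ is not identically zero. We use a second-moment identity of the kind that Tsimpos and Marzouk~\cite{tm} use to rule out straight flows. Start the flow from the true noised distribution, so that $Y(\varsigma)$ has the law of $X+\varsigma N$~\cite{song}. Differentiate $\E|Y|^2=\E|X|^2+\varsigma^2\E|N|^2$ twice, which the polynomial bounds permit. The velocity field is $\E[N\mid X+\varsigma N=y]$, so
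\[
\E[Y\cdot Y'']=\E|N|^2-\E|Y'|^2=\varsigma^{-2}\,\E|X-\mathsf m(X+\varsigma N,\varsigma)|^2.
\]
The right side is positive, because each posterior has the same null sets as the data distribution and so is not a point mass. This proves the claim. Hence, for each fixed $\varsigma$, the noises with $Y''(\varsigma)=0$ form a Lebesgue null set.

Almost surely, then, $Y''$ is not identically zero along the first datapoint. By analyticity, it has finitely many zeros on the compact sampling interval. By independence, almost surely none of them is a zero for the second datapoint. Continuity gives $\min_t\|g(t)\|>0$. So Assumption 2 holds with constants independent of $M$, and $J(\one)\le\Lambda_0h^q$. Part (a) follows from~\eqref{eq:main2} with $\rho=\one$.

For (b), choose deterministic $\gamma,\Lambda_0$ for which Assumption 2 holds with probability at least $1-\epsilon/2$. By Fatou's lemma, $\mathcal R$ is lower semicontinuous, so it has a minimizer $\rho^\circ$. This minimizer does not depend on the datapoints, and therefore $\E J(\rho^\circ)^2\le\mathcal R(\rho^\circ)^2$. By Markov's inequality, $J(\rho^\circ)\le\sqrt{2/\epsilon}\,\mathcal R(\rho^\circ)$ with probability at least $1-\epsilon/2$. On both events, take the $L^2$ norm over $z$ in~\eqref{eq:main2} with $\rho=\rho^\circ$.\qed
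\end{proof}

\begin{proof}[of Theorem~\ref{thm:sharp}]
Consider any sequence that is tame at every step. Put
\[
e_n=\xc_n-x(t_n),\qquad Z_n=h^{q+1}+\max_{j\le n}\|e_j\|,\qquad N_n=\max_{j<n}|U_{j+1}-U_j|.
\]
Assumption 3 and the last claim of Lemma~\ref{lem:rank} give
\[
h|a_j|+h\|\delta_j\|+\|\delta_j-a_jg_j\|\le CN_{j+1}.
\]
Subtracting the definition of $\bar x_{j+1}$ from~\eqref{eq:pred}, we find
\[
\|\xp_{j+1}-\bar x_{j+1}\|\le C(Z_j+N_{j+1})+Ch\max_{l\le j}\|\xp_l-\bar x_l\|.
\]
The last term can be absorbed after taking maxima. Now subtract the definition of $\tau_n$ from~\eqref{eq:corr}. In $L^2(\nu)$, this gives
\begin{equation}\label{eq:err}
e_{n+1}-e_n=\tau_n+(U_{n+1}-U_n)g_n+\bigO\big(h(Z_n+N_{n+1})\big).
\end{equation}
For $\rho=\one$ the clock vanishes, and Gronwall's inequality gives $J(\one)\le Ch^q$. Hence Theorem~\ref{thm:main} and its proof apply.

Taking norms in~\eqref{eq:err} gives $\gamma N_{n+1}\le CZ_{n+1}+ChN_{n+1}$, so $N_{n+1}\le CZ_{n+1}$. Apply $\Pi_n$ to~\eqref{eq:err} and sum. Since Assumption 2 gives $\|\Pi_{n+1}-\Pi_n\|\le Ch$, we obtain
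\begin{equation}\label{eq:proj}
\Big\|\Pi_ne_n-\sum_{j=i_0}^{n-1}\Pi_j\tau_j\Big\|\le Ch\sum_{j\le n}Z_j.
\end{equation}

\emph{Lower bound.} If $J(\rho)\le ch^2$, then $\rho$ is tame by Step 1 of the proof of Theorem~\ref{thm:main}. So~\eqref{eq:proj} gives $S\le C(J(\rho)+h^{q+1})$. Otherwise, $S\le\Gamma Th^q\le ch^2<J(\rho)$.

\emph{Upper bound.} For the searched sequence, put $\xi=\langle e_{n+1},g_{n+1}\rangle/\|g_{n+1}\|^2$. By~\eqref{eq:main1} and~\eqref{eq:track} with $\rho=\one$, we have $|U_{n+1}|+|\xi|\le C(h^q+\eta)\le\theta h^2$. Lemma~\ref{lem:clock}(c) gives a trial ratio at step $n$ whose clock value is $U_{n+1}-\xi$. The trial and searched clocks differ only at index $n+1$. By~\eqref{eq:rank}, the trial error is therefore $\Pi_{n+1}e_{n+1}+\bigO(h|\xi|)$. Now~\eqref{eq:search} gives
\[
\|e_{n+1}\|\le\kappa\|\Pi_{n+1}e_{n+1}\|+Ch\|e_{n+1}\|+\eta.
\]
With~\eqref{eq:proj}, this yields $Z_n\le C(S+h^{q+1}+\eta)+Ch\sum_{j\le n}Z_j$. Gronwall's inequality completes the proof.\qed
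\end{proof}

\section{More Analyses}

\subsection{Failure without the Root Condition}

\begin{proof}[of Theorem~\ref{thm:fail}]
Write $\delta_j=(\varphi_j,\psi_j)$ and $e_j=\xc_j-x(t_j)$. The quadrature error is the same at every step, so
\begin{equation}\label{eq:ce}
e_{j+1}=e_j+(\tau,0)+h\sum_md_m\delta_{j-m},\qquad e_{i_0}=0,
\end{equation}
where $\tau=c_qh^{q+1}$ and $c_q\ne0$. Let $1/\lambda<1$ be the least modulus of a zero of $d$. Put
\[
\mu_j=h^{q-1}\lambda^j,\qquad\bar s_j=h^{q-1}+\max_{l\le j}|s_l|,
\]
with $s_l=0$ for $l<i_0$. Let $N\asymp\log(1/h)$ be the largest integer with $\mu_N\le h^\epsilon$. The notation $\tO$ hides a constant times a fixed power of $N$. We show by induction that $\bar s_j\le h^{\epsilon/2}$ for $j\le N$. Only this inequality is carried from one step to the next, so the hidden factors do not depend on $j$.

\emph{Step 1: locating the minimizer.} Let $i_0\le j\le N$ and assume $\bar s_{j-1}\le h^{\epsilon/2}$. For $K=2$, the interpolation weights are $\ell_{j,1}(s)=-s(s+2)$ and $\ell_{j,2}(s)=s(s+1)/2$. Since $t_j\le Nh$, equation~\eqref{eq:dc} gives $\varphi_l=\bigO(h\bar s_{j-1})$ and $\psi_l=\tO(h^2\bar s_{j-1})$ for $l<j$. Interpolation is exact on $t$ and $t^2$. So, for every real trial value $s$ at step $j$,
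\begin{align}
\varphi_j(s)&=sh+(|s|+s^2)\,\tO(h\bar s_{j-1}),\label{eq:phi}\\
\psi_j(s)-2t_j\varphi_j(s)&=s^2h^2+(|s|+s^2)\,\tO(h^2\bar s_{j-1}).\label{eq:psi}
\end{align}
Summing~\eqref{eq:ce} gives
\begin{equation}\label{eq:trial}
e_{j+1}(s)=hd_0\delta_j(s)+\big(\tO(h^2\bar s_{j-1}),\ \tO(h^3\bar s_{j-1})\big),
\end{equation}
where the last vector does not depend on $s$. By the intermediate value theorem, some $s=\tO(\bar s_{j-1})$ makes the first coordinate zero. This value lies in $[-R,R]$, and its second coordinate is $\tO(h^3\bar s_{j-1})$. The minimizer therefore satisfies
\begin{equation}\label{eq:small}
|e_{j+1}|=\tO(h^3\bar s_{j-1}).
\end{equation}
By~\eqref{eq:trial}, it has $\varphi_j=\tO(h\bar s_{j-1})$ and $\psi_j=\tO(h^2\bar s_{j-1})$. Then~\eqref{eq:psi} gives $s_j^2\le o(1)(1+|s_j|+s_j^2)$, so $s_j=o(1)$. Using this in~\eqref{eq:phi} and~\eqref{eq:psi}, we get
\begin{equation}\label{eq:near}
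|s_j|\le2|\varphi_j|/h,\qquad\psi_j=2t_j\varphi_j+\tO(h^2\bar s_j^2).
\end{equation}

\emph{Step 2: the linear recursion.} Step 1 also applies at all earlier steps. By~\eqref{eq:ce} and~\eqref{eq:small},
\begin{equation}\label{eq:lin}
\sum_md_m\varphi_{l-m}=-\tau/h+\tO(h^2\bar s_l)\qquad(i_0\le l\le j).
\end{equation}
Let $\bar\varphi$ solve this recursion without the remainder, with $\bar\varphi_l=0$ for $l<i_0$. The $k$-th Taylor coefficient of $1/d$ is $\bigO((k+1)^r\lambda^k)$. With $Q=\max_{l\le j}\bar s_l/\mu_l$, it follows that
\[
\bar\varphi_l=\tO(h\mu_l),\qquad\varphi_l-\bar\varphi_l=\tO(h^2\mu_lQ)\qquad(l\le j).
\]
By~\eqref{eq:near}, $Q\le\tO(1)+\tO(h)Q$, so $Q=\tO(1)$. Hence $\bar s_j=\tO(\mu_j)\le h^{\epsilon/2}$, which closes the induction. We have also shown that $\varphi_j=\bar\varphi_j+\tO(h^2\mu_j)$ for $j\le N$.

\emph{Step 3: growth of the second coordinate.} For $i_0\le j\le N$, equations~\eqref{eq:near} and~\eqref{eq:lin} show that the second coordinate of $e_{j+1}-e_j$ equals
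\begin{align*}
h\sum_md_m\psi_{j-m}&=2ht_j\sum_md_m\varphi_{j-m}-2h^2\sum_mmd_m\varphi_{j-m}+\tO(h^{3+2\epsilon})\\
&=-2h^2\sum_mmd_m\bar\varphi_{j-m}+\tO(h^{3+2\epsilon}).
\end{align*}
The last sum is the coefficient of $\zeta^j$ in
\[
-c_qh^q\,\frac{\zeta^{i_0+1}}{1-\zeta}\cdot\frac{d'(\zeta)}{d(\zeta)}.
\]
The poles of least modulus are the distinct zeros $\zeta_1,\dots,\zeta_k$ of $d$ on $|\zeta|=1/\lambda$, where $1\le k\le r$. They are simple poles, since $d'/d$ is a logarithmic derivative. The coefficient is thus $h^q(\sum_i\alpha_i\zeta_i^{-j}+o(\lambda^j))$, with fixed $\alpha_i\ne0$. The Vandermonde matrix of the $\zeta_i$ is invertible. So, for some $j$ with $N-k<j\le N$, the coefficient has modulus at least $ch^q\lambda^N\ge c'h^{1+\epsilon}$. For this $j$ and small $h$, we get $|e_{j+1}-e_j|\ge c'h^{3+\epsilon}$, which proves the theorem.\qed
\end{proof}

\subsection{Convergence without Non-Degeneracy}

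\begin{proof}[of Theorem~\ref{thm:descent}]
Put $e_n=y_n-x(t_n)$, and let $\Delta$ denote the difference from the base sampler. In case (a), Assumption 3 gives $|W_j|\ge h/c_2$. We set $v_j=W_j\delta_j$ and use the constant polynomial $d=1$ below. In case (b), we set $v_j=\omega_j\delta_j$. In both cases, $h|\delta_j|\le C|v_j|$. Define
\[
Z_n=h^q+\max_{i_0\le j\le n}\|e_j\|+\max_{j<n}\|v_j\|.
\]
Then $\|\Delta\xc_n\|\le CZ_n$, and~\eqref{eq:pred} gives $\|\Delta\xp_n\|\le CZ_n$. By~\eqref{eq:y},
\begin{equation}\label{eq:rec}
e_{n+1}=e_n+\sum_md_mv_{n-m}+\xi_n,\qquad\|\xi_n\|\le\|e^0_{n+1}-e^0_n\|+ChZ_{n+1}.
\end{equation}
Replacing $\rho_n^*$ by $1$ changes $e_{n+1}$ by $-d_0v_n+\bigO(h|v_n|)$. Here $d_0>0$, because $d_0=d(1)+\bar d_0$ and $\bar d_0$ is the mean of $F$. The hypothesis $\loss_n(\rho_n^*)\le\loss_n(1)$ thus shows inductively that all these norms are finite, and that
\begin{equation}\label{eq:desc}
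\|e_{n+1}\|\le\|e_{n+1}-d_0v_n\|+ChZ_{n+1}.
\end{equation}
Let $\Xi_n=h^q+\sum_{j=i_0}^n(\|\xi_j\|+hZ_{j+1})$. It suffices to prove $Z_{n+1}\le C\Xi_n$. Indeed, \eqref{eq:tv}, \eqref{eq:rec} and Gronwall's inequality then give $Z_M\le Ch^q$.

Suppose first that $d$ is constant. Then~\eqref{eq:rec} and~\eqref{eq:desc} give $\|e_{n+1}\|\le\|e_n\|+\|\xi_n\|+ChZ_{n+1}$. Summing bounds $e_{n+1}$, and the identity $d_0v_n=e_{n+1}-e_n-\xi_n$ bounds $v_n$.

Suppose now that $\min F>0$. Put $w_{n+1}=e_{n+1}-\sum_m\bar d_mv_{n-m}$. Since $d(\zeta)=d(1)+(1-\zeta)\sum_m\bar d_m\zeta^m$, equation~\eqref{eq:rec} becomes $w_{n+1}=w_n+d(1)v_n+\xi_n$. Squaring~\eqref{eq:desc} gives $2\langle e_{n+1},v_n\rangle\le d_0\|v_n\|^2+ChZ_{n+1}^2$. Therefore
\begin{align*}
\|w_{n+1}\|^2-\|w_n\|^2&\le d(1)\big(2\langle w_{n+1},v_n\rangle-d(1)\|v_n\|^2\big)+CZ_{n+1}\|\xi_n\|\\
&\le-d(1)\Big(\bar d_0\|v_n\|^2+2\sum_{m\ge1}\bar d_m\langle v_{n-m},v_n\rangle\Big)\\
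&\qquad+CZ_{n+1}(\|\xi_n\|+hZ_{n+1}).
\end{align*}
By Parseval's identity, the large bracket summed over the steps up to $n$ equals
\[
\frac1{2\pi}\int_0^{2\pi}F(\vartheta)\Big\|\sum_{j\le n}v_je^{\mathrm ij\vartheta}\Big\|^2\mathrm d\vartheta\ \ge\ (\min F)\sum_{j\le n}\|v_j\|^2.
\]
Hence $\|w_{n+1}\|^2+\sum_{j\le n}\|v_j\|^2\le CZ_{n+1}\Xi_n$. The right side is nondecreasing in $n$, so $Z_{n+1}^2\le CZ_{n+1}\Xi_n$, as required.

It remains to check the listed samplers. Their values $d(1)$ are positive by the proof of Proposition~\ref{prop:root}(b) below. The one-step rules have $r=0$. Put $u=\cos\vartheta$ and $v=1-u\ge0$. Up to positive factors, the Adams--Bashforth weights $(3,-1)$ and $(23,-16,5)$ give $F=1$ and $F=11-10u$. For UniPC-$p$ with $p=2,3,4,5$, Table~\ref{tab:w} gives
\[
1,\qquad4-2u,\qquad139-174u+76u^2,\qquad14-5v-32v^2+108v^3.
\]
The quadratic has negative discriminant. The cubic is at least $3.5$ for $v\le\frac12$, and for $v\ge\frac12$ we have $108v^3\ge32v^2+11v$. So all of these functions are positive.\qed
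\end{proof}

\subsection{The Weights of UniPC}

\begin{table}[t]
\centering
\caption{\textbf{Weight polynomials of UniPC-$p$.} Each row lists the coefficients of $d(-\zeta)$ in increasing degree, up to a common positive factor.}\label{tab:w}
\scriptsize
\begin{tabular}{c@{\quad}l}\toprule
$p$&Coefficients\\\midrule
1&1\\
2&8, 1\\
3&19, 5, 1\\
4&646, 264, 106, 19\\
5&1427, 798, 482, 173, 27\\
6&65112, 46461, 37504, 20211, 6312, 863\\
7&139849, 121797, 123133, 88547, 41499, 11351, 1375\\
8&4467094, 4604594, 5595358, 5033120, 3146338, 1291214, 312874, 33953\\
9&9449717, 11271304, 16002320, 17283646, 13510082, 7394032, 2687864, 583435, 57281\\\bottomrule
\end{tabular}
\end{table}

\begin{proof}[of Proposition~\ref{prop:root}]
(a) Under the root condition, the Taylor coefficients of $1/d$ are absolutely summable. Hence
\[
\max_{j\le n}|v_j|\le C\max_{i\le n}\Big|\sum_md_mv_{i-m}\Big|\le\frac Ch\max_{i\le n}\Big|\sum_mD_{i,m}v_{i-m}\Big|+Ch\max_{j\le n}|v_j|.
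\]
Absorbing the last term gives Assumption 3.

For $p\le6$, the coefficients in Table~\ref{tab:w} are positive and strictly decreasing. By the Enestr\"om--Kakeya theorem~\cite{marden}, such a polynomial has no zero in the closed unit disc.

For $p=7,8,9$ we use the Schur--Cohn recursion~\cite{marden}. Let $P$ be a real polynomial of degree $n$, with $P(0)=1$ and leading coefficient $k$ of modulus less than $1$. Put
\[
Q(\zeta)=\frac{P(\zeta)-k\zeta^nP(1/\zeta)}{1-k^2}.
\]
Then $Q(0)=1$ and $\deg Q<n$. If $Q$ has no zero in the closed unit disc, neither has $P$. If $P$ has no zero in the open unit disc, neither has $Q$. Starting from $d(-\zeta)/d_0$, the successive leading coefficients are, to two decimals,
\[
\begin{array}{ll}
p=7:\quad&0.01,\ 0.07,\ 0.23,\ 0.39,\ 0.45,\ 0.40;\\
p=8:&0.01,\ 0.06,\ 0.22,\ 0.42,\ 0.54,\ 0.49,\ 0.29;\\
p=9:&0.01,\ 0.05,\ 0.21,\ 0.45,\ 0.67,\ 0.86,\ 1.63.
\end{array}
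\]
For $p=7,8$, the recursion ends at the constant $1$, so the root condition holds. For $p=9$, it reaches a quadratic with constant term $1$ and leading coefficient greater than $1$. This quadratic has a zero in the open unit disc, and hence so does $d$.

(b) With look-ahead, Assumption 3 follows from $|W_n|\ge h/c_2$, and we have $W_n=\omega_n(d(1)+\bigO(h))$. The Adams--Bashforth weights have $d(1)=1$. For UniPC-$p$, we have $d(1)=1-d_+\ge\frac12$, because the implicit Adams--Moulton weight satisfies
\[
d_+=\int_0^1\frac{u(u+1)\cdots(u+p-1)}{p!}\,\mathrm du\le\int_0^1u\,\mathrm du=\frac12.
\]
This completes the proof.\qed
\end{proof}

\begin{thebibliography}{99}
\bibitem{artstein} Artstein, Z.: Linear systems with delayed controls: a reduction. IEEE Trans. Automat. Control 27(4), 869--879 (1982)
\bibitem{astrom} \AA str\"om, K.J.: Introduction to Stochastic Control Theory. Academic Press (1970)
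\bibitem{cea} C\'ea, J.: Approximation variationnelle des probl\`emes aux limites. Ann. Inst. Fourier 14(2), 345--444 (1964)
\bibitem{dahlquist} Dahlquist, G.: $G$-stability is equivalent to $A$-stability. BIT 18, 384--401 (1978)
\bibitem{s4s} Frankel, E., Chen, S., Li, J., Koh, P.W., Ratliff, L.J., Oh, S.: S4S: Solving for a diffusion model solver. arXiv:2502.17423 (2025)
\bibitem{hnw} Hairer, E., N\o rsett, S.P., Wanner, G.: Solving Ordinary Differential Equations I, 2nd edn. Springer (1993)
\bibitem{ddpm} Ho, J., Jain, A., Abbeel, P.: Denoising diffusion probabilistic models. In: NeurIPS (2020)
\bibitem{jiao} Jiao, Y., Li, N., Cai, C., Li, G.: Are first-order diffusion samplers really slower? A fast forward-value approach. arXiv:2512.24927
\bibitem{kd} Keller, R.T., Du, Q.: Discovery of dynamics using linear multistep methods. SIAM J. Numer. Anal. 59(1), 429--455 (2021)
\bibitem{span} Kim, S., Lee, S., Singh, V., Kim, H.J.: Learning to solve generative ODEs beyond the linear span. arXiv:2606.08672 (2026)
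\bibitem{dpmpp} Lu, C., Zhou, Y., Bao, F., Chen, J., Li, C., Zhu, J.: DPM-Solver++: Fast solver for guided sampling of diffusion probabilistic models. arXiv:2211.01095 (2022)
\bibitem{marden} Marden, M.: Geometry of Polynomials, 2nd edn. American Mathematical Society (1966)
\bibitem{ddim} Song, J., Meng, C., Ermon, S.: Denoising diffusion implicit models. In: ICLR (2021)
\bibitem{song} Song, Y., Sohl-Dickstein, J., Kingma, D.P., Kumar, A., Ermon, S., Poole, B.: Score-based generative modeling through stochastic differential equations. In: ICLR (2021)
\bibitem{tm} Tsimpos, P., Marzouk, Y.: An Eulerian perspective on straight-line sampling. arXiv:2510.11657 (2025)
\bibitem{deis} Zhang, Q., Chen, Y.: Fast sampling of diffusion models with exponential integrator. In: ICLR (2023)
\bibitem{dyweight} Zhao, T., Lei, M., Yuan, L., Yang, Y., Song, C., Wang, Y., Zhu, B., Zhang, C.: DyWeight: Dynamic gradient weighting for few-step diffusion sampling. arXiv:2603.11607 (2026)
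\bibitem{unipc} Zhao, W., Bai, L., Rao, Y., Zhou, J., Lu, J.: UniPC: A unified predictor-corrector framework for fast sampling of diffusion models. In: NeurIPS (2023)
\bibitem{dc} Zhao, W., Wang, H., Zhou, J., Lu, J.: DC-Solver: Improving predictor-corrector diffusion sampler via dynamic compensation. In: ECCV (2024). arXiv:2409.03755
\bibitem{leap} Zheng, H., Zhou, Z., Chen, J., Wang, C., Chen, D.: LEAP: Accelerating ODE-based diffusion sampling with optimal linear leaps. In: ACM Multimedia (2026). arXiv:2610.25918
\bibitem{v3} Zheng, K., Lu, C., Chen, J., Zhu, J.: DPM-Solver-v3: Improved diffusion ODE solver with empirical model statistics. In: NeurIPS (2023)
\end{thebibliography}

\end{document}
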